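\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Bern}{\operatorname{Bern}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Mlow}{\mathfrak{M}_{-}}

\title{Minimax Quantile Lower Bounds for Interactive Statistical
Decision Making from Two Affine Minorants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax quantiles measure the loss that no algorithm can avoid at a given
confidence level. The high-probability interactive Fano theorem of Bongole,
Zamani, Oechtering and Skoglund bounds them from below using an arbitrary
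$f$-divergence. Existing proofs have two stages: data processing reduces the
problem to Bernoulli laws, and a monotonicity lemma inverts the Bernoulli
divergence. We prove the full theorem without either result. Its hypothesis
supplies two lines below the graph of $f$, and its conclusion follows by
evaluating one affine function at three points. The same device gives the
mutual information criterion, the high-probability Le Cam method and the
two-armed Gaussian bandit bound.
\end{abstract}

\section{Introduction}

An algorithm with small expected loss may still fail badly on rare runs.
Ma et al.~\cite{ma} study such failures in estimation through minimax
quantiles. Chen et al.~\cite{chen} place estimation, bandits and reinforcement
learning in one framework, interactive statistical decision making (ISDM), and
prove a Fano inequality for it. Bongole et al.~\cite{bongole} connect the two.
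Their main tool, the high-probability interactive Fano theorem
\cite[Thm.~3]{bongole}, turns an upper bound on an average $f$-divergence into
a lower bound on the minimax quantile.

That theorem is proved by rerunning the argument of \cite{chen}. One first
bounds a Bernoulli divergence involving the unknown success probability, and
then inverts this nonlinear bound. However, the theorem only asks on which side
of a given threshold the success probability lies. We therefore linearize at the
threshold before integrating. The resulting bound is affine in the unknown, so
no inversion lemma is needed.

Our contributions are as follows.
i.~We prove \cite[Thm.~3]{bongole} from the definition of an $f$-divergence,
using only that a convex function has supporting lines. The proof also covers
the later version with algorithm-dependent reference laws
\cite[Thm.~3]{journal}.
ii.~With explicit lines, we obtain the mutual information criterion and the
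Kullback--Leibler form of Le Cam's method, the latter under a weaker hypothesis
than in \cite{bongole}.
iii.~We deduce the two-armed Gaussian bandit bound of \cite{bongole}, slightly
improved.

\section{Framework}

An ISDM problem \cite{chen} consists of an outcome space $\mathcal X$, a model
class $\mathcal M$, a set of algorithms $\mathcal D$ and a loss $L(M,x)\ge0$.
Running $\ALG\in\mathcal D$ on $M\in\mathcal M$ produces an outcome
$X\sim\PP^{M,\ALG}$. As is implicit in \cite{bongole}, the loss and the
functions of $M$ that we average are assumed measurable.

\begin{definition}[Lower Minimax Quantile \cite{ma,bongole}]\label{def:q}
For $\delta\in[0,1]$,
\[
\Mlow(\delta):=\inf\Bigl\{r\in[0,\infty]:\
\inf_{\ALG}\sup_{M}\PP^{M,\ALG}\bigl(L(M,X)>r\bigr)\le\delta\Bigr\}.
\]
\end{definition}

We use the general definition of an $f$-divergence, which requires neither
absolute continuity nor smoothness.

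\begin{definition}[$f$-Divergence]
Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$. Put $\varphi(0,0):=0$
and, for $u,v>0$,
\[
\varphi(u,v):=vf(u/v),\qquad
\varphi(0,v):=v\lim_{t\downarrow0}f(t),\qquad
\varphi(u,0):=u\lim_{t\to\infty}\frac{f(t)}{t},
\]
where the limits may be $+\infty$. If the laws $P,Q$ have densities $p,q$ with
respect to a measure $\lambda$, then
$D_f(P\|Q):=\int\varphi(p,q)\,d\lambda$.
\end{definition}

\section{Main Results}

\noindent\textbf{Conventions.}
A pair $(a,b)\in\mathbb R^2$ is a \emph{line below $f$} if $at+b\le f(t)$ for
all $t>0$. Taking $t=1$ shows that then $a+b\le0$. Logarithms are natural,
$\KL$ is the divergence given by $f(t)=t\log t$, and
$\TV(P,Q)=\sup_A|P(A)-Q(A)|$.

\subsection{Bridges between lines, divergences, and quantiles.}

A convex function is the supremum of the lines below it. In homogeneous form,
this reads
\begin{equation}\label{eq:env}
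\varphi(u,v)=\sup\{au+bv:\ (a,b)\text{ is a line below }f\},\qquad u,v\ge0.
\end{equation}
For $u,v>0$, a supporting line at $u/v$ attains the supremum. On the axes,
``$\ge$'' follows by taking limits. For ``$\le$'' there, a supporting line at
$t$ has $at+b=f(t)$ and $a+b\le0$. Hence $b\ge f(t)/(1-t)$ if $t<1$, and
$a\ge f(t)/(t-1)$ if $t>1$; now let $t\downarrow0$ or $t\to\infty$.

Bound $\varphi(p,q)$ from below using one line $(a,b)$ on an event $A$ and
another line $(a',b')$ on its complement. Integration gives
\begin{equation}\label{eq:two}
D_f(P\|Q)\ \ge\ aP(A)+bQ(A)+a'P(A^c)+b'Q(A^c).
\end{equation}
In particular $D_f\ge0$, by using the same supporting line at $1$ twice.

Finally, tail probabilities are non-increasing in $r$, so
Definition~\ref{def:q} gives
\begin{equation}\label{eq:tail}
\inf_{\ALG}\sup_M\PP^{M,\ALG}\bigl(L(M,X)>r\bigr)>\delta
\quad\Longrightarrow\quad \Mlow(\delta)\ge r.
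\end{equation}

\subsection{The Fano method.}

The first assertion below is \cite[Thm.~3]{bongole}. The second contains
\cite[Thm.~3]{journal}.

\begin{theorem}[High-probability interactive Fano]\label{thm:fano}
Let $D_f$ be an $f$-divergence, $\mu$ a prior on $\mathcal M$, and $\Delta>0$.
For a law $Q$ on $\mathcal X$ and $\epsilon\in[0,1]$, define
\begin{align*}
\bar\rho_{\Delta,Q}&:=\PP_{M\sim\mu,\,X\sim Q}\bigl(L(M,X)\le\Delta\bigr),\\
K_{\ALG,Q}&:=\EE_{M\sim\mu}\bigl[D_f(\PP^{M,\ALG}\|Q)\bigr],\\
d_{f,\epsilon}(p)&:=
\begin{cases}
D_f\bigl(\Bern(1-\epsilon)\,\|\,\Bern(p)\bigr),&p\le1-\epsilon,\\
0,&p>1-\epsilon,
\end{cases}\\
\epsilon^\star&:=\sup\Bigl\{\epsilon:\
\sup_{\ALG}K_{\ALG,Q}<d_{f,\epsilon}(\bar\rho_{\Delta,Q})
\text{ for some }Q\Bigr\}.
\end{align*}
Then $\Mlow(\delta)\ge\Delta$ for every $\delta\in[0,\epsilon^\star)$. The same
holds with $\epsilon^\star$ replaced by
\[
\epsilon^\circ:=\sup\bigl\{\epsilon:\ \text{every $\ALG$ has a $Q$ with }
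K_{\ALG,Q}<d_{f,\epsilon}(\bar\rho_{\Delta,Q})\bigr\}\ \ge\ \epsilon^\star .
\]
\end{theorem}

\begin{proof}
Given $\delta<\epsilon^\circ$, take $\epsilon>\delta$ in the set defining
$\epsilon^\circ$. Fix any $\ALG$ and its $Q$, and write
\[
K:=K_{\ALG,Q},\qquad \rho:=\bar\rho_{\Delta,Q},\qquad
s:=\EE_{M\sim\mu}\,\PP^{M,\ALG}\bigl(L(M,X)\le\Delta\bigr).
\]
Since $0\le K<d_{f,\epsilon}(\rho)$, we have $\rho\le1-\epsilon$ and
$K<\varphi(1-\epsilon,\rho)+\varphi(\epsilon,1-\rho)$. So by \eqref{eq:env}
there are lines $(a,b)$ and $(a',b')$ below $f$ for which the affine function
\[
h(z):=az+b\rho+a'(1-z)+b'(1-\rho)
\]
satisfies $h(1-\epsilon)>K$. On the other hand,
\[
h(s)\le K
\qquad\text{and}\qquad
h(\rho)=\rho(a+b)+(1-\rho)(a'+b')\le0\le K,
\]
where the first inequality is \eqref{eq:two} for $P=\PP^{M,\ALG}$ and
$A=\{x:L(M,x)\le\Delta\}$, averaged over $M\sim\mu$.
As $h$ is affine, $1-\epsilon$ cannot lie in the closed segment between $\rho$
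and $s$. Since $\rho\le1-\epsilon$, this forces $s<1-\epsilon$. Thus
$\sup_M\PP^{M,\ALG}(L(M,X)>\Delta)\ge1-s>\epsilon$ for every $\ALG$, and
\eqref{eq:tail} applies.
\end{proof}

\begin{remark}
The proof has no separate cases for $\rho=0$, $\epsilon=1$, singular laws or
$d_{f,\epsilon}(\rho)=\infty$. The hypothesis is a strict inequality, so the
supremum in \eqref{eq:env} need not be attained. When
$0<\rho\le1-\epsilon<1$, the lines can be named: take the supporting lines at
$(1-\epsilon)/\rho$ and $\epsilon/(1-\rho)$ whose slopes $a\ge a'$ are the right
derivatives of $f$. The whole argument is then the single inequality
\[
K\ \ge\ d_{f,\epsilon}(\rho)+(a-a')\bigl(s-(1-\epsilon)\bigr).
\]
\end{remark}

This completes the proof of the main theorem. We now derive the companion
bounds of \cite{bongole}, using that the tangent to $t\log t$ at $w>0$ is the
line $(1+\log w,\,-w)$. The first is \cite[Cor.~1]{bongole}.

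\begin{corollary}[Mutual information criterion]
Let $\mu$ be a prior, let $\Delta>0$, and suppose that
$p_{\max}:=\sup_x\mu\{M:L(M,x)\le\Delta\}<1$. Write $I_{\mu,\ALG}(M;X)$ for the
mutual information when $M\sim\mu$ and $X\sim\PP^{M,\ALG}$. If
$\epsilon\in(0,1]$ and
\[
1+\frac{I_{\mu,\ALG}(M;X)+\log2}{\log p_{\max}}\ \ge\ \epsilon
\qquad\text{for every }\ALG,
\]
then $\Mlow(\delta)\ge\Delta$ for every $\delta\in[0,\epsilon)$.
\end{corollary}

\begin{proof}
Fix $\ALG$ and let $Q$ be the marginal law of $X$. In the notation above, with
$D_f=\KL$, we have $K=I_{\mu,\ALG}(M;X)$ and $\rho\le p_{\max}$. For any $c>0$
with $c\ge p_{\max}$, average \eqref{eq:two} as before, using the tangents at
$1/(2c)$ and $1/2$:
\[
K\ \ge\ s\log\frac1c-\log2+1-\frac{\rho}{2c}-\frac{1-\rho}{2}
\ \ge\ s\log\frac1c-\log2 .
\]
If $p_{\max}>0$, the choice $c=p_{\max}$ gives $s\le1-\epsilon$. If
$p_{\max}=0$, the hypothesis is meaningful only for $K<\infty$, and
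$c\downarrow0$ gives $s=0$. Now apply \eqref{eq:tail}.
\end{proof}

\subsection{Le Cam's method.}

For $\delta\in(0,\frac12)$, put
\[
\kappa_\delta:=(1-2\delta)\log\frac{1-\delta}{\delta},\qquad
\Lambda_\delta:=\log\frac1{4\delta(1-\delta)} .
\]
The binary entropy of $\delta$ is less than $\log 2$, so
\[
\kappa_\delta-\Lambda_\delta
=2\bigl(\log2+\delta\log\delta+(1-\delta)\log(1-\delta)\bigr)>0 .
\]
The KL threshold in \cite[Thm.~4]{bongole} is $\Lambda_\delta$, so part (b)
below has a weaker hypothesis.

\begin{theorem}[High-probability interactive Le Cam]\label{thm:lecam}
Let $\delta\in(0,\frac12)$, and let $M_1,M_2\in\mathcal M$ satisfy
$L(M_1,x)+L(M_2,x)\ge2\Delta$ for all $x$. Then $\Mlow(\delta)\ge\Delta$ under
either of the following conditions:
\begin{itemize}
\item[(a)] $\sup_{\ALG}\TV(\PP^{M_1,\ALG},\PP^{M_2,\ALG})<1-2\delta$;
\item[(b)] $\sup_{\ALG}\KL(\PP^{M_1,\ALG}\|\PP^{M_2,\ALG})<\kappa_\delta$.
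\end{itemize}
\end{theorem}

\begin{proof}
Fix $0\le r<\Delta$ and $\ALG$. Write $\PP_i:=\PP^{M_i,\ALG}$,
$\eta:=\max_i\PP_i(L(M_i,X)>r)$ and $A:=\{x:L(M_1,x)\le r\}$. On $A$ we have
$L(M_2,x)>r$, so $\PP_1(A)\ge1-\eta$ and $\PP_2(A)\le\eta$. Hence
$\TV(\PP_1,\PP_2)\ge1-2\eta$. Also, \eqref{eq:two} with the tangents at
$w:=(1-\delta)/\delta>1$ and $1/w$ gives
\[
\KL(\PP_1\|\PP_2)\ \ge\ 1+(1-2\eta)\log w-w\eta-\frac{1-\eta}{w}
\ =\ \kappa_\delta-\Bigl(2\log w+w-\frac1w\Bigr)(\eta-\delta).
\]
Under (a) or (b), therefore, $\eta-\delta$ is at least a positive constant
independent of $\ALG$. Apply \eqref{eq:tail} and let $r\uparrow\Delta$.
\end{proof}

\begin{remark}
The quantifier over algorithms is left implicit in \cite[Thm.~4]{bongole}. We
read it as a supremum, as its authors do in \cite[Thm.~4]{journal}. The
quantity $\kappa_\delta=\KL(\Bern(1-\delta)\|\Bern(\delta))$ is the classical
testing threshold, which goes back to Wald~\cite{wald}.
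\end{remark}

\section{Relation to Prior Works}

Theorem~\ref{thm:fano} is due to Bongole et al.~\cite{bongole,journal}, who
adapt the interactive Fano method of \cite[Thm.~2]{chen}. The proof in
\cite[App.~C.1]{chen} applies the data processing inequality to the success
indicator and then splits into cases. It closes with a monotonicity lemma for
the Bernoulli divergence, which is proved by a second use of data processing.
The Bernoulli reduction also underlies the Bayes risk bounds of Chen,
Guntuboyina and Zhang~\cite{cgz}. Gerchinovitz, M\'enard and Stoltz~\cite{gms}
obtain it from data processing, joint convexity and Jensen's inequality. For
estimation, Esposito~\cite{esposito} derives minimax quantile bounds from a
Neyman--Pearson converse; the $f$-divergence form there again uses binary data
processing and monotonicity. For finitely many hypotheses, elementary proofs of
Fano-type bounds were given by Guntuboyina~\cite{gunt} and
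Baraud~\cite{baraud}.

Inequality \eqref{eq:two} is not new. It is the easy direction of the
variational formula for $f$-divergences \cite{keziou,nwj}, for a test function
with two values. Such dual formulas are applied to Bayes risk in \cite{evg}.
Closest to our argument, Bruno, Vandenbroucque and Esposito
\cite[App.~B]{bruno} optimize over two-valued test functions to recover the
binary data processing inequality.

The difference lies in where the lines are chosen. Optimizing them at the
unknown point $(s,\rho)$ gives the Bernoulli reduction, which must still be
inverted. We fix them at the target point $(1-\epsilon,\rho)$. Averaging over
the prior is then linearity of expectation, and the inversion is a comparison
of three values of $h$. As a result, the proof uses no data processing
inequality, Jensen inequality, divergence between joint laws or monotonicity
lemma.

\section{The two-armed Gaussian Bandit}

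A model is a pair of means $(\mu_1,\mu_2)\in\mathbb R^2$. In each round
$t=1,\dots,T$, the algorithm selects an arm $\pi_t\in\{1,2\}$, possibly at
random and depending on the past, and observes
$o_t\sim\mathcal N(\mu_{\pi_t},1)$. The outcome is the whole trajectory, and
the loss is the regret $\sum_{t=1}^T(\max\{\mu_1,\mu_2\}-\mu_{\pi_t})$. The
smaller bound below is \cite[Thm.~5]{bongole}.

\begin{theorem}
For $T\ge1$ and $\delta\in(0,\frac12)$, we have
$\Mlow(\delta)\ge\sqrt{T\kappa_\delta/2}>\sqrt{T\Lambda_\delta/2}$.
\end{theorem}

\begin{proof}
We use the models of \cite{bongole}, namely $M_1=(g/2,-g/2)$ and
$M_2=(-g/2,g/2)$ with $g>0$. Each pull costs $g$ in one model and $0$ in the
other, so the two regrets sum to $gT$. Put $\sigma_t=1$ if $\pi_t=1$ and
$\sigma_t=-1$ otherwise. The algorithm's kernels cancel in the likelihood ratio
of $M_1$ to $M_2$, whose logarithm is $g\sum_t\sigma_to_t$. Under $M_1$ each
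$\sigma_to_t$ has mean $g/2$, so the KL divergence is $g^2T/2$ for every
algorithm. Theorem~\ref{thm:lecam}(b) gives $\Mlow(\delta)\ge gT/2$ whenever
$g<\sqrt{2\kappa_\delta/T}$. Let $g$ increase to this value.
\end{proof}

\section{Conclusion and Future Work}

Two lines below $f$, chosen at the target confidence level, suffice to prove
the high-probability interactive Fano theorem in full generality. Explicit
tangents give its KL-based companions. A natural next question is whether lines
that vary with the value of the loss give equally direct proofs for other tail
criteria, such as conditional value at risk.

\end{document}
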